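\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{One Norm for All Timesteps: A Short Convergence Proof for FlowADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FlowADMM is a plug-and-play method for inverse problems whose prior is a flow matching denoiser averaged over injected noise. Sommerhoff and Moeller gave convergence guarantees for it under constant and varying time schedules. Their argument passes through Douglas--Rachford splitting, the calculus of averaged operators, and an inexact Krasnosel'ski\u{\i}--Mann theorem. We give a direct proof that uses none of these tools. We write down a norm on the ADMM state in which the data step is nonexpansive, by completing a square, and the prior step is contractive, by the triangle inequality. The same norm and contraction factor serve all admissible timesteps, so varying schedules are handled by a scalar recursion. The proof covers the full step size range of the original theorem. It also shows that the schedule need not be summable, that continuity in time can replace Lipschitz continuity, and that a fixed point need not be assumed.
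\end{abstract}

\section{Introduction}
Many imaging tasks ask for an image $x\in\R^m$ given noisy measurements
\[
 y = Ax+\nu .
\]
Variational methods minimize the sum of a data term $F_y$ and a regularizer. Plug-and-play (PnP) methods~\cite{venkat} take a proximal algorithm for this problem and put a denoiser in place of its regularization step. When the denoiser comes from a flow model, the iterate is first mixed with noise, and the amount of noise changes during the reconstruction~\cite{martin}.

Sommerhoff and Moeller~\cite{flowadmm} averaged this step over the noise and inserted it into the alternating direction method of multipliers (ADMM). Their main theorem~\cite[Proposition~2]{flowadmm} states that the resulting algorithm, FlowADMM, converges for a strongly convex data term, under Lipschitz conditions on the flow network and a summability condition on the time schedule.

Much of the work behind this theorem lies in cited results. The fixed-time case rests on a theorem of Ryu et al.~\cite{ryu}, which in turn uses results on negatively averaged operators and on compositions of averaged operators. The time-varying case then needs a bound on the iterates, a perturbation estimate along the trajectory, and a convergence theorem for inexact fixed-point iterations.

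In this work, we replace this chain by two elementary inequalities for the ADMM variables themselves. Beyond basic facts about convex functions, we use only Banach's fixed-point theorem and dominated convergence. We contribute the following:
\begin{itemize}
\item We give an explicit norm in which the FlowADMM iterations at all admissible timesteps are contractions with a common factor.
\item We deduce the main theorem of~\cite{flowadmm} without its assumptions of summability, Lipschitz continuity in time, and existence of a fixed point.
\item We show that the same argument covers the Monte Carlo version of the algorithm.
\end{itemize}

\section{Preliminaries}
\subsection{Flow matching}
Flow matching~\cite{lipman} trains a velocity network $v_t:\R^m\to\R^m$ along straight paths from noise at $t=0$ to data at $t=1$. The associated denoiser and the \emph{mean renoise-denoise operator} of~\cite{flowadmm} are
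\[
 D_t=I+(1-t)v_t,\qquad
 \bar S_t(x)=\E_{\epsilon\sim\mathcal N(0,I)}\big[D_t(tx+(1-t)\epsilon)\big].
\]
The expectation exists when $v_t$ is Lipschitz. As in~\cite{flowadmm}, it is understood to exist at every timestep the algorithm uses.

\subsection{Flow-based plug-and-play ADMM}
\label{sec:setting}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\tau>0$ is fixed, and $F_y$ is differentiable and $\mu$-strongly convex with $\mu>0$. Thus
\begin{equation}
 \langle\nabla F_y(x)-\nabla F_y(x'),x-x'\rangle\ge\mu\|x-x'\|^2,
 \label{eq:strong}
\end{equation}
and $x=\prox_{\tau F_y}(b)$ is the unique solution of $b-x=\tau\nabla F_y(x)$. For a time schedule $(t_k)_k$, FlowADMM iterates
\begin{equation}
\begin{aligned}
 x_{k+1}&=\prox_{\tau F_y}(z_k-u_k),\\
 z_{k+1}&=\bar S_{t_k}(x_{k+1}+u_k),\\
 u_{k+1}&=u_k+x_{k+1}-z_{k+1}.
\end{aligned}
\label{eq:admm}
\end{equation}
We abbreviate this as $(z_{k+1},u_{k+1})=T_{t_k}(z_k,u_k)$. The next definition names the hypotheses of~\cite[Proposition~1]{flowadmm}.

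\begin{definition}
A timestep $t\in(0,1)$ is \emph{admissible} if $v_t$ is Lipschitz with a constant $L_v(t)<1/(1-t)$ and the number $\xi_t=(1-t)(1+tL_v(t))$, which then lies in $(0,1)$, satisfies
\begin{equation}
 \tau\mu>\frac{\xi_t}{1+\xi_t-2\xi_t^2}.
 \label{eq:admissible}
\end{equation}
\end{definition}

Proposition~1 of~\cite{flowadmm} states that for admissible $t$ the map $T_t$ is \emph{averaged}, meaning that $T_t=\alpha I+(1-\alpha)N$ with $\alpha\in(0,1)$ and $N$ nonexpansive, so that its iterates converge if it has a fixed point. The main theorem, Proposition~2 of~\cite{flowadmm}, states that \eqref{eq:admm} converges to a fixed point of $T_{t_{\max}}$ under four assumptions:
\begin{itemize}
\item[(A1)] $t_k\in[0,t_{\max}]$ with $t_{\max}<1$, and $\sum_k|t_k-t_{\max}|<\infty$;
\item[(A2)] for some $\delta>0$, every $t\in[t_{\max}-\delta,t_{\max}]$ is admissible;
\item[(A3)] $v_t(x)$ is Lipschitz in $t$, uniformly in $x$;
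\item[(A4)] $T_{t_{\max}}$ has a fixed point.
\end{itemize}

\section{FlowADMM as a contraction}
All statements of this section are proved in Appendix~\ref{sec:proofs}.

\subsection{The residual of the prior}
We begin with the residual bound of~\cite[Lemma~1]{flowadmm}. Its proof takes one line, and we include it.

\begin{lemma}
\label{lem:residual}
If $v_t$ is $L_v(t)$-Lipschitz, then $\bar S_t-I$ is $\xi_t$-Lipschitz.
\end{lemma}

\subsection{A norm on the ADMM state}
We cut the iteration at the input $w=x_{k+1}+u_k$ of the prior. For a map $S:\R^m\to\R^m$, define the \emph{data step} and the \emph{prior step} by
\[
 \Phi(z,u)=\prox_{\tau F_y}(z-u)+u,\qquad
 \Psi_S(w)=\big(S(w),\,w-S(w)\big).
\]
Then $T_t=\Psi_{\bar S_t}\circ\Phi$. For $\xi\in(0,1)$, set
\begin{equation}
 \|(z,u)\|_\xi^2=\|u\|^2+c\,\|z+2\xi(z+u)\|^2,\qquad
 c=\frac{1-\xi}{(1+\xi)(1+4\xi)}.
 \label{eq:norm}
\end{equation}
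This is the Euclidean norm after an invertible linear change of variables. The following lemma is the core of the paper.

\begin{lemma}
\label{lem:steps}
Let $\xi\in(0,1)$ satisfy $\tau\mu(1-\xi)(1+2\xi)\ge\xi$. Measure states $(z,u)$ in $\|\cdot\|_\xi$ and vectors $w$ in $\|\cdot\|$. Then:
\begin{itemize}
\item[(a)] $\Phi$ is nonexpansive.
\item[(b)] If $S-I$ is $\xi$-Lipschitz, then $\Psi_S$ is Lipschitz with constant $q=\sqrt{\xi^2+c(1+3\xi)^2}<1$.
\end{itemize}
\end{lemma}

Since $(1-\xi)(1+2\xi)=1+\xi-2\xi^2$, the hypothesis is \eqref{eq:admissible} with equality allowed. We can therefore apply the lemma once, at the value of $\xi$ where equality holds, and cover all admissible timesteps together.

\subsection{Convergence analysis}
We first treat constant schedules.

\begin{proposition}
\label{prop:fixed}
There are $\xi,q\in(0,1)$, depending only on $\tau\mu$, such that $T_t$ is a $q$-contraction in $\|\cdot\|_\xi$ for every admissible $t$. In particular, $T_t$ is averaged in this norm, it has a unique fixed point, and its iterates converge to that point linearly.
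\end{proposition}

Proposition~1 of~\cite{flowadmm} does not name a norm on the state space, and some care is needed here.

\begin{remark}
\label{rem:euclid}
For admissible $t$, the map $T_t$ can fail to be nonexpansive, and hence averaged, in the Euclidean norm on $(z,u)$. The Euclidean statement does hold for the Douglas--Rachford form $\Phi\circ\Psi_{\bar S_t}$ of the iteration, which updates $w$.
\end{remark}

Because the norm and the factor do not depend on $t$, a varying schedule only has to be controlled at one point, the limiting fixed point. This gives the main result.

\begin{proposition}
\label{prop:varying}
Let $t_k\to t_{\max}$, where $t_{\max}$ and all but finitely many $t_k$ are admissible. Suppose that $v_{t_k}(x)\to v_{t_{\max}}(x)$ for every $x$. Then, from every initialization, the state $(z_k,u_k)$ of \eqref{eq:admm} converges to the unique fixed point $(z_*,u_*)$ of $T_{t_{\max}}$, and $x_k\to z_*$.
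\end{proposition}

Assumptions (A1) and (A2) imply the conditions on the schedule, and (A3) then implies the pointwise convergence of the network. Proposition~\ref{prop:varying} therefore contains~\cite[Proposition~2]{flowadmm}.

\subsection{Monte Carlo implementation}
The implementation in~\cite{flowadmm} draws $N_k$ independent standard Gaussian vectors $\epsilon_{k,i}$ in iteration $k$ and replaces $\bar S_{t_k}$ by
\[
 \hat S_k(x)=\frac1{N_k}\sum_{i=1}^{N_k}D_{t_k}\big(t_kx+(1-t_k)\epsilon_{k,i}\big).
\]
The convergence results of~\cite{flowadmm} do not cover this version. Our contraction estimate holds for every realization of the samples, so the proof carries over.

\begin{corollary}
\label{cor:mc}
Under the assumptions of Proposition~\ref{prop:varying}, let the sample sizes be deterministic with $N_k\to\infty$. Then the state of Monte Carlo FlowADMM converges to $(z_*,u_*)$ in probability.
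\end{corollary}

\section{Related Work}
\paragraph{Convergence of PnP-ADMM.}
The closest earlier argument is that of Ryu et al.~\cite[Theorem~2 and Corollary~3]{ryu}, to whom the residual Lipschitz condition and the threshold \eqref{eq:admissible} are due. They rewrite ADMM as Douglas--Rachford splitting. They then use that the reflected proximal map is negatively averaged~\cite{giselsson}, show that a multiple of the reflected denoiser is averaged, apply the composition rule for averaged operators (see~\cite{combettes}), and finish with Young's inequality. The result is the contraction factor
\[
 \xi_t+\frac1{1+\tau\mu(1+2\xi_t)},
\]
so existence of a fixed point and linear convergence at a fixed time are already implicit in their work. More general tools for Douglas--Rachford splitting without monotonicity are developed in~\cite{moursi,evens}.

Lemma~\ref{lem:steps} takes the place of all these steps. In addition, the factor above equals $1$ on the boundary of \eqref{eq:admissible}, whereas ours stays below $1$ there. This is why we obtain a common factor with no assumption on how $L_v(t)$ varies.

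\paragraph{Time-dependent generative priors.}
Sommerhoff and Moeller~\cite{flowadmm} retain only averagedness from~\cite{ryu}. They treat the schedule as a summable error and apply the inexact Krasnosel'ski\u{\i}--Mann theorem~\cite[Proposition~5.34]{bauschke}. Their error is evaluated at the current iterate, so they need the iterates to be bounded beforehand. Ours is evaluated at the fixed point, and no such bound is needed. Shrestha and Fu~\cite{shrestha} extend the result of~\cite{ryu} to residual bounds with an additive error. Under the same step size condition, they obtain convergence to a ball for stochastic score-based denoisers. Kumar and Gregorov\'a~\cite{kumar} propose another flow-based ADMM and examine its convergence empirically.

\paragraph{Lyapunov functions and perturbed contractions.}
Weighted quadratic functions of the primal and dual variables are a standard tool for convex ADMM~\cite{boyd,deng}. Adding a multiple of a monotonicity inequality to such a function, as we do, is the principle behind the quadratic-constraint analysis of Nishihara et al.~\cite{nishihara}. Nair et al.~\cite{nair} use an adapted inner product for PnP with linear denoisers. The scalar recursion that ends our proof is the classical one for perturbed contractions~\cite[Chapter~12]{ortega}. Our contribution is the particular norm \eqref{eq:norm} and the short proof it allows.

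\section{Conclusion and Limitations}
In a suitable norm, a FlowADMM iteration is a nonexpansive data step followed by a contractive prior step, uniformly over admissible timesteps. Convergence for constant schedules, varying schedules, and growing Monte Carlo samples all follows from this fact.

\paragraph{Limitations.}
Like the original theorem, our results require a strongly convex data term, which excludes least squares with a non-injective $A$. They also require a global Lipschitz bound that ordinary training does not enforce. The norm \eqref{eq:norm} was chosen to keep the proof short, and away from the boundary of \eqref{eq:admissible} its factor $q$ can be much larger than that of~\cite{ryu}. We do not change the algorithm and report no new experiments.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
For each fixed $\epsilon$, the expression
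\begin{equation}
 D_t(tx+(1-t)\epsilon)-x=(1-t)\big(\epsilon-x+v_t(tx+(1-t)\epsilon)\big)
 \label{eq:residual}
\end{equation}
is $(1-t)(1+tL_v(t))$-Lipschitz in $x$. Averaging over $\epsilon$ preserves this bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
In each part we apply the map to two inputs, and the letters $x,z,u,w$ denote the \emph{differences} of the corresponding variables. Put $p=z+2\xi(z+u)$, so that $\|(z,u)\|_\xi^2=\|u\|^2+c\|p\|^2$.

(a) Here $x$ is the difference of the two proximal points and $w=x+u$. By their optimality conditions and \eqref{eq:strong},
\[
 0\le\langle z-u,x\rangle-(1+\tau\mu)\|x\|^2 .
\]
Add $2(1+2\xi)$ times this inequality to $(1+4\xi)$ times the identity $\|w\|^2-\|u\|^2=2\langle u,x\rangle+\|x\|^2$. This gives
\begin{align*}
 (1+4\xi)\big(\|w\|^2-\|u\|^2\big)
 &\le 2\langle p,x\rangle-\big(1+2\tau\mu(1+2\xi)\big)\|x\|^2\\
 &\le 2\langle p,x\rangle-\frac{1+\xi}{1-\xi}\|x\|^2
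 \;\le\;\frac{1-\xi}{1+\xi}\|p\|^2 .
\end{align*}
The second inequality uses the hypothesis $\tau\mu(1+2\xi)\ge\xi/(1-\xi)$, and the third completes the square. Hence $\|w\|^2\le\|u\|^2+c\|p\|^2$.

(b) Here $z+u=w$ and $\|u\|\le\xi\|w\|$. Thus $p=(1+2\xi)w-u$ has norm at most $(1+3\xi)\|w\|$, and $\|u\|^2+c\|p\|^2\le q^2\|w\|^2$. Finally, $(1+\xi)^2(1+4\xi)=(1+3\xi)^2+4\xi^3$, so
\[
 q^2=\xi^2+(1-\xi^2)\,\frac{(1+3\xi)^2}{(1+3\xi)^2+4\xi^3}<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The concave quadratic $r\mapsto\tau\mu(1-r)(1+2r)-r$ is positive at $0$ and negative at $1$. It therefore has a root $\xi\in(0,1)$ and is negative to the right of $\xi$. For admissible $t$ it is positive at $\xi_t$, so $\xi_t<\xi$. By Lemmas~\ref{lem:residual} and~\ref{lem:steps}, the map $T_t=\Psi_{\bar S_t}\circ\Phi$ is a $q$-contraction in $\|\cdot\|_\xi$, and Banach's theorem gives the unique fixed point and linear convergence. With $\alpha=(1-q)/2$, the map $N=(T_t-\alpha I)/(1-\alpha)$ has Lipschitz constant at most $(q+\alpha)/(1-\alpha)=1$, so $T_t$ is averaged.
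\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:varying}]
After discarding finitely many iterations, we may assume that every $t_k$ is admissible. The maps $D_{t_k}$ are then $2$-Lipschitz and converge pointwise to $D_{t_{\max}}$. So for fixed $w$, the integrands $D_{t_k}(t_kw+(1-t_k)\epsilon)$ converge for every $\epsilon$ to the integrand at $t_{\max}$. Their norms are at most $\sup_j\|D_{t_j}(0)\|+2\|w\|+2\|\epsilon\|$, which is integrable. By dominated convergence, $\bar S_{t_k}(w)\to\bar S_{t_{\max}}(w)$.

Write $s_*=(z_*,u_*)$. Taking $w=\Phi(s_*)$ shows that $\eta_k=\|T_{t_k}(s_*)-s_*\|_\xi\to0$. By Proposition~\ref{prop:fixed} and the triangle inequality, the errors $e_k=\|(z_k,u_k)-s_*\|_\xi$ satisfy
\begin{equation}
 e_{k+1}\le q\,e_k+\eta_k .
 \label{eq:recursion}
\end{equation}
Hence $e_k\le q^{k-j}e_j+(1-q)^{-1}\sup_{i\ge j}\eta_i$ for $k\ge j$. Letting $k\to\infty$ and then $j\to\infty$ gives $e_k\to0$. Finally, $x_{k+1}=z_{k+1}+u_{k+1}-u_k\to z_*$.
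\end{proof}

\subsection{The remaining statements}

\begin{proof}[Proof of Remark~\ref{rem:euclid}]
Take $m=1$, $F_y(x)=x^2/2$, $\mu=1$, $\tau=4$, $t=3/4$, and $v_t(x)=8x/3$. Then $L_v(t)=8/3<4$ and $\xi_t=3/4$, and \eqref{eq:admissible} reads $4>6/5$. So $t$ is admissible. We have $\prox_{\tau F_y}(b)=b/5$ and $\bar S_t(w)=5w/4$. Therefore $T_t(0,0)=(0,0)$, while $T_t(0,1)=(1,-1/5)$ has Euclidean length greater than $1$.

In general, Lemma~\ref{lem:steps} shows that $\Phi\circ\Psi_{\bar S_t}$ is a Euclidean $q$-contraction for admissible $t$. It is averaged by the last step in the proof of Proposition~\ref{prop:fixed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Again discard finitely many iterations so that every $t_k$ is admissible. The initial error $e_0$ is then a finite random variable. By \eqref{eq:residual}, the map $\hat S_k-I$ is $\xi_{t_k}$-Lipschitz for every realization of the samples. Thus \eqref{eq:recursion} holds pathwise with
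\[
 \eta_k=\|\Psi_{\hat S_k}(w_*)-s_*\|_\xi
 =\sqrt{1+c}\,\|\hat S_k(w_*)-\bar S_{t_{\max}}(w_*)\|,\qquad w_*=\Phi(s_*).
\]
Each denoised sample in $\hat S_k(w_*)$ lies within $2\|\epsilon_{k,i}\|$ of $D_{t_k}(t_kw_*)$, so its total variance is at most $4m$. By independence, $\E\|\hat S_k(w_*)-\bar S_{t_k}(w_*)\|^2\le4m/N_k$. Together with $\bar S_{t_k}(w_*)\to\bar S_{t_{\max}}(w_*)$, this gives $\E\eta_k\to0$. Now
\[
 e_k\le q^ke_0+\sum_{j<k}q^{k-1-j}\eta_j .
\]
The first term tends to zero pathwise. The expectation of the sum satisfies \eqref{eq:recursion} with $\E\eta_k$ in place of $\eta_k$, so it tends to zero. Markov's inequality gives $e_k\to0$ in probability.
\end{proof}

\end{document}
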